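\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{On Unique Ergodicity Of Multi-Bottleneck AIMD Networks\\
With Local Traffic And Generic Increase Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ergodic behaviour of the AIMD algorithm is well understood when all flows share one bottleneck. In communication and energy networks, however, a flow typically uses several resources, and backing off at one of them can cancel a capacity event at another. The resulting Markov chain has discontinuous transition probabilities, and the usual contraction theorems do not apply. We prove that it is nevertheless uniquely ergodic on every connected network in which each resource carries a flow of its own. The result holds for all capacities, all decrease factors in $(0,1)$, and Lebesgue-almost all increase rates. The drop policy may be any Lipschitz function of finite-window averages from the whole network, provided that every nonempty set of flows on a saturated resource has positive probability of backing off. Convergence to equilibrium is stretched-exponential and uniform in the initial condition, and time averages converge almost surely. No synchronisation and no smallness of the coupling are required.
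\end{abstract}

\section{Introduction}
An operator who shares resources by a randomised algorithm needs to know that the service a user receives in the long run does not depend on how the system was started. For the Additive Increase Multiplicative Decrease (AIMD) algorithm with a single resource, this is known. The allocations at capacity events form an iterated function system that contracts on average, and it has a unique invariant measure \cite{Wirth2006,Corless2016}. The same approach, based on \cite{Barnsley1988}, handles drop probabilities that depend on past allocations, and so supports the use of AIMD in distributed optimisation \cite{Wirth2019}. Ferraro et al.\ \cite{Ferraro2022} studied two resources coupled through their drop probabilities, and proposed broader classes of interconnected AIMD networks as the next step.

The most common interconnection is physical: one flow consumes several resources. Baccelli and Hong \cite{Baccelli2005} described such networks by random piecewise affine maps, or billiards, and found periodic and nonperiodic regimes that are very sensitive to the parameters. Average fairness and convergence in a linear algebraic model are studied in \cite{Kellett2007}, and mean-field limits, with loss rates in place of hard constraints, in \cite{Graham2009}. We know of no uniqueness theorem for the finite stochastic system with hard constraints on a general class of topologies. There are two obstacles. A capacity event contracts only the flows that take part in it. More seriously, when two resources saturate almost simultaneously, arbitrarily close states have different futures.

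This paper proves unique ergodicity (Theorem~\ref{thm:main}) for all connected networks with \emph{local traffic}, meaning that each resource carries a flow which uses no other resource. This condition is familiar from bandwidth-sharing theory \cite{Kang2009}. Capacities and decrease factors are arbitrary, so the factor $1/2$ of TCP is included. The increase rates must avoid a null set, which does not depend on the drop policy or the averaging window. The policy must be Lipschitz and must give positive probability to every nonempty set of responding flows.

The main task is to show that near ties between resources are rare. To do so we treat the increase rates as indeterminates. Near the unphysical hyperplane where the total increase rate on a resource vanishes, the AIMD maps are strongly expanding. We show that the symbolic dynamics soon enters a region in which this resource can never tie with another, and from which it cannot return. Two inequalities for polynomials then convert this statement about exact ties into an estimate for near ties. Passing to a valued field in order to find expansion is an idea of Tits \cite{Tits1972}. Reducing very close coincidences to exact ones for typical parameters is familiar from Hochman's work on self-similar measures \cite{Hochman2014}. The last step is a standard asymptotic coupling, cf.\ \cite{Hairer2011}.

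\medskip
\noindent{\bf Comment} (connection to \cite{Ferraro2022}): In \cite{Ferraro2022}, which revisits \cite{Alam2020}, the two resources have no flow in common, and a central agent makes them wait for each other. Here there are any number of resources and nobody waits. The coupling through averages is retained, and the contraction comes from the shared flows. Networks with no shared flows are disconnected and are not covered by our theorem. No result of \cite{Ferraro2022} is used below.

\section{Preliminary results}
\subsection{Notations, definitions, and terminology}
We write $e$ for the vector of ones, $e_i$ for the standard basis vectors, and $\osc(v)=\max_iv_i-\min_iv_i$. A row-stochastic matrix does not increase $\osc$. If all entries in one of its columns are at least $b$, it contracts $\osc$ by the factor $1-b$. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the network, its parameters and its policy, but not on initial states or on the variables $k,\delta,\varepsilon$.

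\subsection{A primer on AIMD with several bottlenecks}
There are $n$ flows and $L\ge2$ resources. Resource $m$ constrains the allocation $x\in\R^n_+$ by $r_m^\top x\le1$, where $r_m\in\R^n_+$. For a link, $r_{mi}$ is the reciprocal of the capacity if flow $i$ crosses the link, and zero otherwise. Let $I_m=\{i:r_{mi}>0\}$. Every flow belongs to some $I_m$.

\begin{asm}\label{asm:net}
(a) For $m=1,\dots,L$, flow $m$ uses resource $m$ and no other.
(b) The graph on the resources that joins $m$ and $m'$ when $I_m\cap I_{m'}\neq\emptyset$ is connected.
\end{asm}

This assumption is in force throughout. We call flows $1,\dots,L$ \emph{local} and all others \emph{transit} flows, even if they use just one resource. The set $J_m=I_m\setminus\{m\}$ is nonempty and consists of transit flows. Let $\mathcal X$ be the polytope of feasible allocations, and let $\mathcal B\subset\mathcal X$ be the set on which some constraint is tight.

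\medskip
\noindent{\bf The AI phase:} Each $x_i$ grows at rate $\alpha_i>0$ until $x$ reaches $\mathcal B$. A \emph{capacity event} then occurs at the saturated resource. If several are saturated, the event belongs to the one of least index.

\medskip
\noindent{\bf The MD phase:} At an event of resource $m$, a set $S\subset I_m$ is \emph{dropped}: $x_i$ is multiplied by $\beta_i\in(0,1)$ for each $i\in S$. We call $S=I_m$ the \emph{full drop} and $S=J_m$ the \emph{transit drop}.

\medskip
Let $D_S$ be the diagonal matrix of this operation, and let $x(k)$ be the allocation at the $k$th event, before the drop. Then
\begin{equation}\label{eq:aimd}
x(k+1)=D_{S(k)}x(k)+\alpha T(k),\qquad
T(k)=\min_m\frac{1-r_m^\top D_{S(k)}x(k)}{r_m^\top\alpha}.
\end{equation}
If a resource is still saturated after the drop, then $T(k)=0$. A pair $(m,S)$ with $S\subset I_m$ is a \emph{letter} of $m$, and a finite sequence of letters is a \emph{word}.

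We collect the $\beta_i$ and the nonzero $r_{mi}$ in a vector $\lambda$. It ranges over
\[
\mathcal U=(0,1)^n\times(0,\infty)^{\nu-n},\qquad \nu=n+\sum_m|I_m|.
\]

\subsection{Clock coordinates and AIMD matrices}
At real time $t$, put $y_i=x_i/\alpha_i$ and $s_i=t-y_i$. The vector $s$ is constant during an AI phase. In the absence of drops, resource $m$ would saturate at time
\begin{equation}\label{eq:tau}
\tau_m(s)=\frac1{r_m^\top\alpha}+w_m^\top s,\qquad
w_{mi}=\frac{r_{mi}\alpha_i}{r_m^\top\alpha}.
\end{equation}
Thus the next event occurs at time $\min_m\tau_m(s)$, and the letter $(m,S)$ acts by
\begin{equation}\label{eq:letter}
s_i\longmapsto\beta_is_i+(1-\beta_i)\tau_m(s),\qquad i\in S.
\end{equation}
The linear part $M_{m,S}$ of this map is row-stochastic with positive diagonal. Adding a multiple of $e$ to $s$ only moves the origin of time. The \emph{gap} $g$ is the second smallest of the numbers $\tau_1(s),\dots,\tau_L(s)$ minus the smallest. It is a continuous function of $x\in\mathcal B$, and we write $g(k)=g(x(k))$.

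Set $Y_m=1/(r_{mm}\alpha_m)$. The \emph{deadline} $q_m=s_m+Y_m$ is the time at which the local flow alone would fill resource $m$. We have
\begin{equation}\label{eq:tauq}
\tau_m=q_m+\sum_{j\in J_m}w_{mj}(s_j-q_m).
\end{equation}
Since $t\le\tau_m$, it follows that
\begin{equation}\label{eq:feas}
0\le\sum_{j\in J_m}w_{mj}y_j\le w_{mm}(q_m-t),
\end{equation}
with equality on the right at events of $m$. No drop decreases $\tau_m$, and the letter $(m,S)$ increases it by $\sum_{i\in S}w_{mi}(1-\beta_i)y_i$. Put $a=\min_mw_{mm}\cdot\min_i(1-\beta_i)$. The time from an event of $m$ to the next event of $m$ is therefore at least
\begin{equation}\label{eq:sep}
a(q_m-t)\ \text{ if }S=J_m,\qquad ay_m\ \text{ if }m\in S,\qquad aY_m\ \text{ if }S=I_m .
\end{equation}

\subsection{Ergodicity and two facts about polynomials}
\begin{dfn}[Ergodicity]
A Markov chain $\zeta(k)$ on a compact metric space has the \emph{ergodic property} if it has exactly one invariant probability measure $\pi$ and, for each initial state and each continuous $\phi$, almost surely $k^{-1}\sum_{j<k}\phi(\zeta(j))\to\pi(\phi):=\int\phi\,d\pi$.
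\end{dfn}

The criterion of \cite{Barnsley1988} is not available for \eqref{eq:aimd}; see Section~\ref{sec:ex}. We shall use the following two results instead.

\begin{thm}[Remez inequality \cite{Brudnyi1973}]\label{thm:remez}
Let $V\subset\R^n$ be a convex body, and let $f\ne0$ be a real polynomial of degree at most $d$, where $d\geq1$. For $\varepsilon>0$, the set $\{\alpha\in V:|f(\alpha)|\le\varepsilon\max_V|f|\}$ has volume at most $4n\,\varepsilon^{1/d}\operatorname{vol}V$.
\end{thm}

\begin{thm}[{\cite[Theorem 1]{Jeronimo2010}}]\label{thm:jp}
Let $G$ be an integer polynomial in $\nu$ variables, of degree $d\geq 1$, with coefficients of bitsize at most $b$. If $G$ is positive on the standard simplex $\{v\in\R_+^\nu:e^\top v\le1\}$, then its minimum there is at least $2^{-(b+1)d^{\nu+1}}d^{-(\nu+1)d^{\nu+1}}$.
\end{thm}

\section{Coupled bottlenecks and the main result}
\subsection{A model with finite averaging}
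Fix a window $N\ge1$. Let $h_m(k)\in\mathcal B^N$ list the allocations at the last $N$ events of resource $m$ before the $k$th event of the network. The initial lists are arbitrary. The state is
\[
\zeta(k)=(x(k),h_1(k),\dots,h_L(k))\in\mathcal Z:=\mathcal B^{1+LN}.
\]
We measure an allocation by $\max_i|x_i|/\alpha_i$, and let $\|\zeta\|$ be the maximum of this norm over the $1+LN$ components. Given the past, the set $S\subset I_m$ is dropped at an event of $m$ with probability $\rho_{m,S}(\zeta(k))$.

\begin{asm}\label{asm:pol}
The functions $\rho_{m,S}:\mathcal Z\to[0,1]$ are Lipschitz and satisfy $\sum_{S\subset I_m}\rho_{m,S}=1$. There is $\hat p>0$ such that $\rho_{m,S}\ge\hat p$ whenever $S\ne\emptyset$.
\end{asm}

We assume this from now on, and denote the transition operator of $\zeta(k)$ by $\mathbf P$. Any prescribed sequence of $k$ nonempty drops has probability at least $\hat p^{\,k}$.

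\begin{rem}
Assumption~\ref{asm:pol} holds if flows respond independently, with probabilities in $(0,1)$ that are Lipschitz functions of the window averages at all resources. In particular, one agent may own several flows and couple them through a joint cost. The Lipschitz constants need not be small.
\end{rem}

\subsection{Steering and contraction}
Put $P_m=(1-\beta_m)Y_m$. From now on we exclude the null set of $\alpha$ for which $1/P_1,\dots,1/P_L$ are linearly dependent over $\mathbb Q$.

Given an ordering $m_1,\dots,m_L$ of the resources, we shall choose drops in $L$ consecutive \emph{stages}. In stage $j$, the events of $m_j$ are called \emph{free}, and any nonempty set may be dropped at them. At all other events we use the transit drop. The stage ends with the first drop that contains the local flow $m_j$.

For $1\le j\le L+1$, define the allocation $x^{(j)}$ as follows. Its transit entries are zero. Its $m$th entry is $\beta_m/r_{mm}$ for $m\in\{m_1,\dots,m_{j-1}\}$, and $1/r_{mm}$ for the other local flows.

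\begin{lem}\label{lem:round}
Fix an ordering and a sufficiently small $\delta>0$. There is $K$ such that, from every state, some sequence of at most $K$ nonempty drops (the \emph{preparation}) has the following effect. If the stages are run after it, with any choices at the free events, then:
\begin{itemize}
\item[a)] Resources $m_1,\dots,m_{j-1}$ have no event in stage $j$, and the stages contain at most $K$ events that are not free.
\item[b)] At each event of stage $j$, the allocation is within $C\delta$ of $x^{(j)}$. Just after the drop that ends stage $L$, it is within $C\delta$ of $x^{(L+1)}$.
\end{itemize}
\end{lem}
\begin{proof}
Start at time $0$, so that $q_m\in[0,Y_m]$. By Kronecker's theorem and compactness of the torus, there are a time $t_*\ge\max_mY_m$ and integers $n_m\ge0$ such that
\[
|q_{m_j}+n_{m_j}P_{m_j}-t_*-2j\delta|<\delta/4,\qquad j=1,\dots,L,
\]
with $t_*$ and all $n_m$ bounded by a number $B\ge1$ that does not depend on the state. Let $\eta=\delta/(4B)$. At an event of $m$, drop $\{m\}$ if $q_m-t\le\eta$ and this has been done fewer than $n_m$ times. Otherwise drop $J_m$. The preparation consists of the events at times $t<t_*$.

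Each drop of $\{m\}$ increases $q_m$ by an amount in $[P_m-\eta,P_m]$. So once all $n_{m_j}$ drops have been made,
\begin{equation}\label{eq:ready}
|q_{m_j}-t_*-2j\delta|<\delta/2 .
\end{equation}
Hence every transit drop of the preparation has $q_m-t\ge\eta$, and every local drop has $y_m\ge Y_m-\eta\ge\eta$. By \eqref{eq:sep}, the events of each resource are at least $a\eta$ apart, so the preparation has bounded length. At its end all $n_m$ drops have been made. Otherwise, at the next event, $q_m\le t_*+(2L+1)\delta-P_m<t_*\le t$, which contradicts \eqref{eq:feas}. Thus \eqref{eq:ready} holds for every $j$.

During stage $j$ we have $t_*\le t\le q_{m_j}$. All stages therefore take place in a time interval of length $(2L+1)\delta$, and each local flow satisfies $0\le Y_m-y_m\le(2L+1)\delta$ until it is dropped. By \eqref{eq:feas}, transit flows are at most $C\delta$ when the stages begin, and no flow grows by more than $C\delta$ afterwards. This proves b).

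Once flow $m$ is dropped, \eqref{eq:sep} places the next event of $m$ beyond this interval, if $\delta$ is small. In stage $j$, each resource $m_{j'}$ with $j'>j$ has $q_{m_{j'}}-t\ge\delta$ by \eqref{eq:ready}. Its events are then at least $a\delta$ apart. This proves a).
\end{proof}

We call a preparation followed by the $L$ stages a \emph{round}. By a), free events keep occurring until we choose to end the stage, and all events of the last stage are free.

Let $\kappa_k\le1$ be the operator norm, with respect to $\osc$, of the product of the matrices $M_{m,S}$ along the first $k$ letters of the chain. Put $\chi_k=\kappa_{\lfloor k/2\rfloor}$ if every resource has at least $N$ events with index in $[\lfloor k/2\rfloor,k)$, and $\chi_k=1$ otherwise.

\begin{lem}\label{lem:contr}
For every initial state, $\E\chi_k\le Ce^{-ck}$.
\end{lem}
\begin{proof}
Order the resources so that each after the first shares a flow with an earlier one. Consider the round in which the free events of each stage carry $N-1$ transit drops followed by a full drop. Follow column $m_1$ of the matrix product. Its entry $m_1$ is positive at the start, and positive entries remain positive. A full drop at $m$ makes all entries in $I_m$ positive if one of them was. Hence the whole column is positive at the end of the round.

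These rounds have length at most some $K'$, so only finitely many products occur, and each contracts $\osc$ by a factor $1-c$. Every block of $K'$ events begins with such a round with conditional probability at least $\hat p^{K'}$. Therefore $\E\kappa_k\le(1-c\hat p^{K'})^{\lfloor k/K'\rfloor}$. The probability that no such round lies in $[\lfloor k/2\rfloor,k)$ is also exponentially small.
\end{proof}

\subsection{Exact ties}
We now introduce a symbolic copy of the dynamics. In it, $\alpha_1,\dots,\alpha_n$ are indeterminates, and $(\beta,r)$ is any point $\lambda'\in\mathcal U$, not necessarily the parameter $\lambda$ of the real network. Let $\K=\R(\alpha_1,\dots,\alpha_n)$. A \emph{formal state} is a vector $\sigma=(s_0,s)\in\K\times\K^n$. We set
\[
\tau_m(\sigma)=\frac{s_0}{r_m^\top\alpha}+w_m^\top s,\qquad q_m=s_m+Y_ms_0,
\]
so that \eqref{eq:tauq} still holds. Any letter may be applied to any formal state. It acts by \eqref{eq:letter} and keeps $s_0$. This action is $\K$-linear and fixes $(0,e)$. It is invertible, because
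\[
\det M_{m,S}=\Big(\prod_{i\in S}\beta_i\Big)\Big(1+\sum_{i\in S}w_{mi}\frac{1-\beta_i}{\beta_i}\Big)\ne0 .
\]
The multiples of $(0,e)$ are called \emph{trivial}; letters map nontrivial states to nontrivial states. A state has a \emph{tie} if $\tau_\ell=\tau_m$ in $\K$ for some $\ell\ne m$. We may \emph{renormalise} $\sigma$ by adding a trivial state or multiplying by a nonzero element of $\K$. This affects no present or future tie.

Fix a resource $\ell$ and put
\[
z=r_\ell^\top\alpha,\qquad \gamma_j=r_{\ell j}\alpha_j,\qquad \gamma=\sum_{j\in J_\ell}\gamma_j,\qquad \F=\R(\alpha_i:i\ne\ell).
\]
Then $\K=\F(z)$. Call $f\in\K$ \emph{regular} if it has no pole at $z=0$, and write $\hat f\in\F$ for its value there. Since flow $\ell$ is local, $Y_m$ and the entries of $w_m$ lie in $\F$ for $m\ne\ell$. Also $Y_\ell=1/(z-\gamma)$ is regular, with $\hat Y_\ell=-1/\gamma$. Inequalities between elements of $\F$ are understood pointwise, for positive values of the variables.

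For a state with regular entries, write $u_i=\hat s_i$. Then $\tau_m$ is regular for $m\neq\ell$. By \eqref{eq:tauq}, $\tau_\ell$ has at most a simple pole, with residue
\begin{equation}\label{eq:res}
\Lambda=\sum_{j\in J_\ell}\gamma_j(u_j-\hat q_\ell).
\end{equation}
We call a regular state \emph{live} (for $\ell$) if $\Lambda\ne0$. A live state has no tie involving $\ell$. The next lemma is the central observation: one suitable drop at a live state excludes such ties forever.

\begin{lem}\label{lem:trap}
Apply the letter $(\ell,\{\ell\})$ to a live state, and then any word. The resulting state has $\tau_\ell\ne\tau_m$ for all $m\ne\ell$.
\end{lem}
\begin{proof}
Empty drops act as the identity and can be ignored. Whenever a letter $(\ell,S)$ is applied to a live state, we divide the result by the previous value of $\tau_\ell$. The new state is regular, the order of vanishing of $s_0$ at $z=0$ increases by one, and
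\begin{equation}\label{eq:reset}
u_i=1-\beta_i\quad(i\in S),\qquad u_i=0\quad(i\notin S).
\end{equation}
After the first letter we thus have $u_0=0$ and $u=(1-\beta_\ell)e_\ell$. Letters of other resources do not change these values, and $\Lambda=-\gamma(1-\beta_\ell)$. So the state is live until the second letter of $\ell$. From that letter on, $s_0/z^2$ is regular.

Call $f\in\F$ \emph{negligible} if it tends to $0$ when the local rates $\alpha_m$, $m\ne\ell$, are multiplied by a common factor tending to infinity. We claim that the following holds immediately after the second and every later letter of $\ell$.
\begin{itemize}
\item[(i)] For $i\in I_\ell$, $u_i$ is a real number $b_i\ge0$, and $b:=\max_{i\in I_\ell}b_i>0$.
\item[(ii)] For every flow $i\notin I_\ell$, $u_i$ is negligible and $0\le u_i\le b$.
\item[(iii)] If the $b_i$ are all equal, then the $\beta_i$, $i\in I_\ell$, are all equal, $\tau_\ell$ is regular, and $\hat\tau_\ell$ is a real number greater than $b$.
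\end{itemize}

Suppose that (i)--(iii) hold, and apply any letters of resources $m\ne\ell$. At each step $\hat\tau_m=w_m^\top u$ lies in $[0,b]$. It is negligible, since $u_m$ is negligible and $w_{mm}\to1$. Hence all $u_i$ stay in $[0,b]$, property (ii) persists, and $u_\ell=b_\ell$. If $j\in J_\ell$ has been dropped $k_j$ times, then $u_j=\beta_j^{k_j}b_j+v_j$, where $v_j\ge0$ is negligible. Thus
\[
\Lambda=\sum_{j\in J_\ell}\gamma_j\big(\beta_j^{k_j}b_j-b_\ell\big)+\sum_{j\in J_\ell}\gamma_jv_j .
\]
Suppose $\Lambda=0$. The first sum involves no local rate and the second is negligible, so both vanish. As the $\alpha_j$ are independent, $\beta_j^{k_j}b_j=b_\ell$ for all $j\in J_\ell$; as $v_j\geq0$, every $v_j$ is zero. In particular all $b_i$ are positive. A drop of $j$ at a resource $m$ would then have had $\hat\tau_m\ge w_{mj}u_j>0$, and would have left $v_j>0$. So all $k_j=0$ and all $b_i$ are equal. No flow in $I_\ell$ has been dropped, hence $\tau_\ell$ is unchanged, and (iii) gives $\hat\tau_\ell>b\ge\hat\tau_m$ for all $m\neq\ell$. Whether or not $\Lambda=0$, there is no tie involving $\ell$.

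It remains to prove the claim by induction. We use the following identity: if $\beta_i=\beta_\ell$ for all $i\in I_\ell$, the full drop at $\ell$ changes $\tau_\ell$ by
\begin{equation}\label{eq:full}
(1-\beta_\ell)s_0/z .
\end{equation}
This quantity vanishes at $z=0$ when $s_0/z^2$ is regular.

Suppose first that $(\ell,S)$ is applied to a live state, as is the case for the second letter. Then \eqref{eq:reset} gives (i) and (ii). If the $b_i$ are equal, then $S=I_\ell$ and the $\beta_i$ are equal on $I_\ell$. The previous $\tau_\ell$ has been normalised to $1$, so \eqref{eq:full} gives $\hat\tau_\ell=1>1-\beta_\ell=b$.

Suppose next that $(\ell,S)$ is applied to a state that is not live. As shown above, $u_i=b$ and $\beta_i=\beta_\ell$ on $I_\ell$, and $\hat\tau_\ell>b$ is real. The entries in $S$ become $\beta_\ell b+(1-\beta_\ell)\hat\tau_\ell\in(b,\hat\tau_\ell)$, so (i) and (ii) hold. The new entries on $I_\ell$ are all equal only if $S=I_\ell$. In that case $\hat\tau_\ell$ is unchanged by \eqref{eq:full}, which gives (iii).
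\end{proof}

Let $\sigma^\circ$ be the formal state with $s_0=1$, with $s_m=-\beta_mY_m$ for local flows, and with $s_j=0$ for transit flows. It describes the allocation $x^{(L+1)}$ at time $0$.

\begin{lem}\label{lem:corner}
A regular state that agrees with $\sigma^\circ$ at $z=0$ is live, and remains live under letters of resources other than $\ell$.
\end{lem}
\begin{proof}
Initially $u_j\ge0$ for all transit flows and $\hat q_m\ge0$ for all $m\ne\ell$. These inequalities persist. Indeed, $\hat\tau_m$ is a convex combination of these quantities, and a drop of flow $m$ replaces $\hat q_m$ by $\beta_m\hat q_m+(1-\beta_m)(\hat\tau_m+Y_m)$. Meanwhile $\hat q_\ell=-(1-\beta_\ell)/\gamma$ does not change. By \eqref{eq:res}, $\Lambda\ge1-\beta_\ell>0$.
\end{proof}

We now drive the symbolic copy by the letters of the real network.

\begin{lem}\label{lem:exact}
Let $\lambda'\in\mathcal U$, let $\sigma$ be a nontrivial formal state, and let $\sigma(k)$ be its image under the first $k$ letters of the chain $\zeta$. Then
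\[
\Prob\big(\sigma(k)\text{ has a tie}\big)\le Ce^{-ck},
\]
with constants that do not depend on $\lambda'$, $\sigma$ or $\zeta(0)$.
\end{lem}
\begin{proof}
Fix $\ell$. We shall find $K_1$, depending only on the real network, with the following property. From any real state and any nontrivial formal state, some sequence of at most $K_1$ nonempty drops ends by applying $(\ell,\{\ell\})$ to a state that is live after renormalisation. Each block of $K_1$ events then contains such a letter with conditional probability at least $\hat p^{K_1}$. The assertion follows from Lemma~\ref{lem:trap} and a sum over $\ell$.

Order the resources so that $m_L=\ell$ and every other resource shares a flow with a later one. Carry out the preparation of Lemma~\ref{lem:round}, for a fixed $\delta$. Then renormalise so that $s_n=0$, all entries are regular, and $(u_0,u)\ne0$. We run the stages with one overriding rule: at an event of $\ell$ at which the formal state is live, drop $\{\ell\}$ and stop. Until we stop, the state stays regular, and a letter $(m,S)$ replaces $u_i$ by $\beta_iu_i+(1-\beta_i)\hat\tau_m$ for $i\in S$.

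\emph{Idle resources.} Call $m$ \emph{idle} if $u_j=\hat q_m$ for all $j\in J_m$, and \emph{busy} otherwise. At any event of $m$ at which we do not stop,
\begin{equation}\label{eq:rel}
\sum_{j\in J_m}\mu_j(u_j-\hat q_m)=\mu_0(\hat\tau_m-\hat q_m).
\end{equation}
Here $\mu_j=w_{mj}$ and $\mu_0=1$ if $m\ne\ell$, while $\mu_j=\gamma_j$ and $\mu_0=0$ if $m=\ell$. This has two consequences.
\begin{itemize}
\item[(A)] If $m$ is busy, then $u_j\ne\hat\tau_m$ for some $j\in J_m$. Otherwise \eqref{eq:rel} and $\sum_{j\in J_m}\mu_j\ne\mu_0$ would give $u_j=\hat\tau_m=\hat q_m$ for all $j\in J_m$.
\item[(B)] After a succession of transit drops at members of a set $\mathcal M$ of resources, either none of these drops has changed $u$, or some member of $\mathcal M$ is busy.
\end{itemize}
To see (B), suppose that a transit drop at $m$ leaves $m$ idle. Before it, $u_j-\hat q_m=-(\beta_j^{-1}-1)(\hat\tau_m-\hat q_m)$ for all $j\in J_m$. Substitution in \eqref{eq:rel} gives $\hat\tau_m=\hat q_m$, so the drop did not change $u$. Hence the last drop that changes $u$, if there is one, leaves its resource busy.

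\emph{Stages $j<L$.} Write $m=m_j$ and $\mathcal M=\{m_{j+1},\dots,m_L\}$. Let $i$ be a flow shared by $m$ and some $m'\in\mathcal M$. If all members of $\{m\}\cup\mathcal M$ are idle at the first free event, drop $\{m\}$. Otherwise use the first applicable rule below.
\begin{enumerate}
\item If a member of $\mathcal M$ is busy, drop $\{m\}$. That member stays busy.
\item If $u_i\ne\hat\tau_m$, drop $\{i,m\}$. This changes $u_i$ but not $\hat q_{m'}$, so $m'$ becomes busy.
\item Otherwise $m$ is busy and $u_i=\hat\tau_m$. By (A) there is $i'\in J_m$ with $u_{i'}\ne\hat\tau_m$. Drop $\{i'\}$, which changes $\hat\tau_m$ but not $u_i$. By (B), rule 1 or rule 2 applies at the next free event.
\end{enumerate}
These rules end the stage after at most two free events, with a member of $\mathcal M$ busy. By (B), some member of $\mathcal M$ is also busy at the first free event of the next stage.

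\emph{The last stage.} All events now belong to $\ell$. If the state is live at the first of them, we stop. If it is not, and $u_j\ne\hat\tau_\ell$ for some $j\in J_\ell$, drop $\{j\}$. Then $\Lambda$ changes from $0$ to $\gamma_j(1-\beta_j)(\hat\tau_\ell-u_j)\ne0$, and we stop at the next event.

In the remaining case $u_j=\hat\tau_\ell$ for all $j\in J_\ell$, and $\ell$ is idle by (A). Consequently, at the first free event of each stage $j$, all of $m_j,\dots,m_L$ were idle. By (B), no transit drop in the stages has changed $u$, and all resources were idle when the stages began. By connectivity, all transit entries $u_j$ and all $\hat q_m$ then had a common value. Renormalise so that this value is $0$. Since $(u_0,u)$ was not a multiple of $(0,e)$, we have $u_0\ne0$, and we may take $u_0=1$.

Each drop of $\{m\}$ was made with $\hat\tau_m=0$, and changed $u_m$ from $-\hat Y_m$ to $-\beta_m\hat Y_m$. We now drop $\{\ell\}$, with $\hat\tau_\ell=0$, and obtain a state that agrees with $\sigma^\circ$ at $z=0$. Use full drops until the next event of $\ell$. In the real network, this event comes before or at the deadline of $\ell$, and hence after boundedly many events, by \eqref{eq:sep}. The formal state is then live by Lemma~\ref{lem:corner}, and we stop.
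\end{proof}

\subsection{Near ties}
We return to the real network, with parameter $\lambda$. Let $\varepsilon_k=\exp(-k^{\nu+3})$.

\begin{lem}\label{lem:near}
For all $\alpha$ outside a null set that depends only on $\lambda$, and for all initial states,
\[
\Prob\big(g(k)\le\varepsilon_j\big)\le Ce^{-cj},\qquad 0\le j\le k .
\]
\end{lem}
\begin{proof}
By the Markov property it suffices to treat $j=k$, and we may assume that $k$ is large. Let $Q=\prod_mr_m^\top\alpha$. For each word $\omega$ of length $k$ and each pair $\ell\ne m$, consider the linear form
\[
\sigma\longmapsto Q^{k+1}(\tau_\ell-\tau_m)(\omega\sigma)
\]
on formal states with $s_n=0$. It has $n$ variables, $s_0,\dots,s_{n-1}$. Its coefficients are integer polynomials in $(\alpha,\lambda')$, of degree at most $Ck$, whose own coefficients have absolute sum at most $e^{Ck}$. The same bounds hold for the determinant $\Delta(\alpha,\lambda')$ of any $n$ such forms. There are at most $e^{Ck}$ such determinants.

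Let $V=[-R,R]^n$, with $R$ a positive integer. Apply Theorem~\ref{thm:remez} with $\varepsilon=e^{-k^3}$ to each nonzero polynomial $\Delta(\cdot,\lambda)$. The exceptional sets have total volume at most $Ce^{Ck-ck^2}$, which is summable in $k$. Moreover, the coefficients of a polynomial of degree at most $Ck$ are bounded by $e^{Ck}$ times its maximum modulus on $V$. By the Borel--Cantelli lemma, for almost every $\alpha\in V$, all large $k$ and all $\Delta$,
\begin{equation}\label{eq:dioph}
\text{each coefficient of $\Delta(\cdot,\lambda)$ has modulus at most } e^{k^3+Ck}|\Delta(\alpha,\lambda)| .
\end{equation}
As $R$ is arbitrary, this excludes a null set of rates. Fix $\alpha$ outside it.

Let $v=(1,s_1,\dots,s_{n-1})$ describe the real initial state, with the origin of time chosen so that $s_n=0$. Let $W$ be the set of forms whose word and pair satisfy $|(\tau_\ell-\tau_m)(\omega v)|\le\varepsilon_k$ at the true values $(\alpha,\lambda)$. Take $n$ forms from $W$ as the rows of a matrix $A$. Replacing the first column of $A$ by $Av$ does not change its determinant, so $|\Delta(\alpha,\lambda)|\le e^{Ck}\varepsilon_k$.

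Let $G(\lambda')$ be the sum, over all determinants formed from $W$, of the squares of the coefficients of $\Delta(\cdot,\lambda')$. This is an integer polynomial of degree at most $Ck$, with coefficients bounded by $e^{Ck}$. By \eqref{eq:dioph}, for large $k$,
\[
0\le G(\lambda)\le e^{2k^3+Ck}\varepsilon_k^2\le\varepsilon_k .
\]
Fix, independently of $k$, a $\nu$-dimensional simplex in $\mathcal U$ that has rational vertices and contains $\lambda$. Suppose that $G$ has no zero on it. Pull $G$ back to the standard simplex and clear denominators, which costs a factor at most $e^{Ck}$. Theorem~\ref{thm:jp} then gives $G(\lambda)\ge\exp(-Ck^{\nu+2})$, a bound that is trivial if $G$ is constant. This is a contradiction once $k$ exceeds a threshold that does not depend on $v$.

Hence $G(\lambda')=0$ for some $\lambda'\in\mathcal U$. At this parameter the forms in $W$ have rank less than $n$ over $\K$. They therefore have a common zero $\sigma\ne0$, which is nontrivial because $s_n=0$. Both $\lambda'$ and $\sigma$ depend on $k$ and $v$, but neither is random. If $g(k)\le\varepsilon_k$, then the word of the chain, together with some pair of resources, gives a form in $W$. In that case $\sigma(k)$ has a tie, and Lemma~\ref{lem:exact} completes the proof.
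\end{proof}

Lemma~\ref{lem:near} says nothing useful about the first few events. For those we need a good starting point.

\begin{lem}\label{lem:anchor}
For all $\alpha$ outside a null set that depends only on $\lambda$, there is $\zeta^*\in\mathcal Z$ with the following properties.
\begin{itemize}
\item[a)] The gap is positive at $\zeta^*$ and at every state reached from it by finitely many drops.
\item[b)] For each $\varepsilon>0$ there is $K_2$ such that $\Prob(\|\zeta(K_2)-\zeta^*\|\le\varepsilon)\ge\hat p^{K_2}$ for every initial state.
\end{itemize}
\end{lem}
\begin{proof}
Use the ordering $1,\dots,L$. Let $\zeta^\circ$ be the state in which $h_m$ consists of $N$ copies of $x^{(m)}$, and whose allocation is the point where the ray $x^{(L+1)}+t\alpha$, $t\geq0$, meets $\mathcal B$. Run a round in which the free events of stage $m$ carry $N-1$ transit drops followed by $\{m\}$. Insert further transit drops in the last stage, so that the length is exactly $2K+LN$ for every initial state. By Lemma~\ref{lem:round} and \eqref{eq:aimd}, the resulting state is within $C\delta$ of $\zeta^\circ$.

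Take $\lambda'=\lambda$, and exclude the zeros of the countably many nonzero rational functions $(\tau_\ell-\tau_m)(\omega\sigma^\circ)$. On a path from $\zeta^\circ$, the gap can then vanish only at a formal tie. Starting from $\zeta^\circ$, drop $\{m\}$ at the first event of each resource $m$ and $I_m$ at its later events, until every resource has had an event. This takes finitely many steps, by \eqref{eq:feas} and \eqref{eq:sep}. Let $\zeta^*$ be the resulting state.

Apply Lemmas~\ref{lem:corner} and~\ref{lem:trap} for each $\ell$. They show that no formal tie occurs along this word or along any continuation of it, which proves a). Since the gaps along the word are positive, it can be followed from all states near $\zeta^\circ$, and its endpoint depends continuously on the starting state. Taking $\delta$ small proves b).
\end{proof}

\subsection{Ergodicity of the multi-bottleneck AIMD}
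\begin{thm}\label{thm:main}
Consider a connected network with local traffic (Assumption~\ref{asm:net}), with any coefficients $r$ and any $\beta\in(0,1)^n$. Let $\theta=1/(\nu+3)$. There is a Lebesgue null set $\mathcal N\subset(0,\infty)^n$, depending only on $r$ and $\beta$, such that the following holds for every $\alpha\in(0,\infty)^n\setminus\mathcal N$, every $N\ge1$, and every drop policy satisfying Assumption~\ref{asm:pol}.
\begin{itemize}
\item[a)] The chain $\zeta(k)$ has a unique invariant probability measure $\pi$. For all Lipschitz $\phi$,
\[
\sup_{\zeta\in\mathcal Z}|\mathbf P^k\phi(\zeta)-\pi(\phi)|\le C\Lip(\phi)\,e^{-ck^\theta}.
\]
\item[b)] The chain has the ergodic property. If $\Lip(\phi)\le1$, then for all initial states, $k\geq1$ and $\varepsilon>0$,
\[
\Prob\Big(\Big|\frac1k\sum_{j<k}\phi(\zeta(j))-\pi(\phi)\Big|\ge\varepsilon\Big)\le Ce^{-c\varepsilon^2k}.
\]
\item[c)] Let $X_t$ be the allocation at real time $t$. For continuous $f:\mathcal X\to\R$, the average $t^{-1}\int_0^tf(X_{t'})\,dt'$ converges almost surely to a constant that does not depend on the initial state.
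\end{itemize}
\end{thm}
\begin{proof}
Let $\mathcal N$ be the union of the null sets excluded above.

\emph{Step 1: coupling nearby states.} Let $\varepsilon\le1/2$, and start two copies $\zeta,\zeta'$ within $\varepsilon/2$ of $\zeta^*$. When their events belong to the same resource, draw their drop sets from a maximal coupling. Otherwise draw them independently. Let $k_f\le\infty$ be the first index at which their letters differ.

For $k\le k_f$ we have $\osc(s(k)-s'(k))\le2\varepsilon\kappa_k$. At an event, $y=(\min_m\tau_m(s))e-s$. By \eqref{eq:tau}, each difference $\tau_m(s)-\tau_m(s')$, and hence the difference of the minima, lies between the least and the greatest entry of $s-s'$. Thus the allocations differ by at most $2\varepsilon\kappa_k$, and the definition of $\chi_k$ gives
\begin{equation}\label{eq:close}
\|\zeta(k)-\zeta'(k)\|\le2\varepsilon\chi_k,\qquad k\le k_f .
\end{equation}
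For the same reason, the two $k$th events belong to the same resource if $g(k)>2\varepsilon\chi_k$. Here $g$ and $\chi$ refer to the first copy. Since the policy is Lipschitz,
\begin{equation}\label{eq:fail}
\Prob(k_f=k)\le C\varepsilon\,\E\chi_k+\Prob\big(g(k)\le2\varepsilon\chi_k\big).
\end{equation}
For a small $c'>0$, the last term is at most $\Prob(\chi_k>e^{-c'k})+\Prob(g(k)\le e^{-c'k})$. Apply Lemma~\ref{lem:contr}, and Lemma~\ref{lem:near} with $j=\lfloor(c'k)^\theta\rfloor$. This gives, uniformly in $\varepsilon$,
\begin{equation}\label{eq:tail}
\Prob(k_f=k)\le Ce^{-ck^\theta}.
\end{equation}
Choose $k_1$ so that these bounds sum to less than $1/4$ over $k>k_1$. There are finitely many paths of length $k_1$ from $\zeta^*$, and all their gaps are positive by Lemma~\ref{lem:anchor}\,a). By continuity, for small $\varepsilon$ the last term of \eqref{eq:fail} vanishes for all $k\le k_1$. For small $\varepsilon$, the first terms of \eqref{eq:fail} also sum to less than $1/4$. We fix such an $\varepsilon$ and obtain $\Prob(k_f=\infty)\ge1/2$.

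\emph{Step 2: coupling arbitrary states.} Take $K_2$ from Lemma~\ref{lem:anchor}\,b) for the radius $\varepsilon/2$. An \emph{attempt} begins by running the two copies independently for $K_2$ events. If both are then within $\varepsilon/2$ of $\zeta^*$, it continues as in Step 1 until their letters have differed. Otherwise it ends at once. When an attempt ends, a new one begins.

Conditionally on the past, the duration $H$ of an attempt satisfies $\Prob(H=\infty)\ge p:=\hat p^{2K_2}/2$. By \eqref{eq:tail}, it also satisfies $\Prob(H=k)\le Ce^{-ck^\theta}$. Hence, for a small $c_1>0$,
\[
\E\big[e^{c_1H^\theta};H<\infty\big]\le1-p+C\sum_k\big(e^{c_1k^\theta}-1\big)e^{-ck^\theta}\le1-p/2 .
\]
Almost surely some attempt never ends. Let $U$ be the index at which it starts. Since $k\mapsto k^\theta$ is subadditive, $\E e^{c_1U^\theta}\le\sum_{i\ge0}(1-p/2)^i<\infty$. We split according to the value $j$ of $U+K_2$, and apply \eqref{eq:close} and Lemma~\ref{lem:contr} from index $j$ onwards. For any two initial states, this yields
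\begin{equation}\label{eq:wass}
\E\|\zeta(k)-\zeta'(k)\|\le C\,\Prob(U+K_2>k/2)+C\sum_{j\le k/2}e^{-c(k-j)}\le Ce^{-ck^\theta}.
\end{equation}

\emph{Step 3: the invariant measure.} For Lipschitz $\phi$, the intervals $[\inf\mathbf P^k\phi,\sup\mathbf P^k\phi]$ are nested. By \eqref{eq:wass}, their lengths are at most $C\Lip(\phi)e^{-ck^\theta}$. Their common point is a positive normalised linear functional of $\phi$, so it equals $\pi(\phi)$ for a probability measure $\pi$ on the compact space $\mathcal Z$. This gives the estimate in a), and weak convergence to $\pi$ from every initial law. In particular, no other probability measure can be invariant.

Invariance of $\pi$ needs an argument, because $\mathbf P$ does not preserve continuity. The sets $\{g<\varepsilon_j\}$ are open, so Lemma~\ref{lem:near} gives $\pi(g<\varepsilon_j)\le Ce^{-cj}$. Hence $\pi(g=0)=0$. For continuous $\phi$, the function $\mathbf P\phi$ is bounded, and it is continuous on $\{g>0\}$. Therefore $\pi(\mathbf P\phi)=\lim_k\mathbf P^k(\mathbf P\phi)(\zeta)=\pi(\phi)$. This proves a).

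\emph{Step 4: averages.} Let $\Lip(\phi)\le1$. By a), the function $\psi=\sum_{k\ge0}(\mathbf P^k\phi-\pi(\phi))$ is bounded by $C$, and $\phi-\pi(\phi)=\psi-\mathbf P\psi$. Thus $\sum_{j<k}(\phi(\zeta(j))-\pi(\phi))$ differs by at most $C$ from a martingale with increments bounded by $C$. Azuma's inequality gives the estimate in b). The Borel--Cantelli lemma and a countable dense set of Lipschitz functions show that the empirical measures converge weakly to $\pi$, almost surely. This proves b).

For c), let $\Phi_f(\zeta)$ be the expected integral of $f(X_t)$ from an event in state $\zeta$ to the next event. This function is bounded, and continuous on $\{g>0\}$, so its averages along the chain converge almost surely to $\pi(\Phi_f)$. The actual integrals differ from $\Phi_f(\zeta(k))$ by bounded martingale differences, and so their averages have the same limit. When $g>0$, a full drop gives $T(k)>0$, and hence $\pi(\Phi_1)>0$. Since the $T(k)$ are bounded, the real-time average converges to $\pi(\Phi_f)/\pi(\Phi_1)$.
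\end{proof}

\noindent{\bf Comment:} Under the hypotheses of the theorem, part c) assigns to every flow a long-run throughput that depends on neither chance nor the initial condition. Part b) shows that one simulation of $k$ events estimates a stationary mean with an error of order $k^{-1/2}$. Since $\mathcal N$ does not depend on the policy or the window, these can be redesigned within Assumption~\ref{asm:pol} without losing ergodicity. The constants obtained from the proof are not intended for numerical use.

\section{An example}\label{sec:ex}
The smallest network covered by the theorem already shows why the classical approach fails. Take two links and three flows, with
\[
x_1+x_3\le1,\qquad x_2+x_3\le1,\qquad\beta_1=\beta_2=\beta_3=\tfrac12 .
\]
Let $\tilde x_m$ be the mean of the list $h_m$. At a capacity event, let each flow $i$ on the saturated link respond independently, with probability $0.1+0.4(\tilde x_{1,i}+\tilde x_{2,i})$.

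Compare the allocations $(\frac12,\frac12-\varepsilon,\frac12)$ and $(\frac12-\varepsilon,\frac12,\frac12)$. From the first, flow $1$ alone is dropped with probability at least $0.01$, and then $x_1\le\frac14+\varepsilon$ at the next event. From the second, flow $1$ cannot be dropped, and $x_1\ge\frac12-\varepsilon$ at the next event. So the transition probabilities are discontinuous. Moreover, $M_{1,S}e_2=e_2$ for every $S\subset I_1$, so an event of link $1$ does not contract on average in any norm. Theorem~\ref{thm:main} nevertheless applies, for almost every $\alpha$ and all $N$ simultaneously. It applies equally to lines, rings and meshes of any size with a local flow on each link.

\section{Conclusions and Future Work}
We have shown that stochastic AIMD is uniquely ergodic on connected multi-bottleneck networks with local traffic, for almost all increase rates and for all finite-memory policies satisfying Assumption~\ref{asm:pol}. Shared flows provide the contraction, and an algebraic property of the AIMD maps controls the discontinuities.

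Three questions remain open. We do not know whether the null set $\mathcal N$ is needed; in particular, the theorem does not decide the case of exactly equal increase rates. We do not know whether local traffic is needed, although our proof uses it both to steer the network and to isolate a pole. Finally, we have not determined whether the convergence in Theorem~\ref{thm:main}\,a) is in fact exponential.

\begin{thebibliography}{99}

\bibitem{Alam2020}
S.~E. Alam, F.~Wirth, J.~Y. Yu, and R.~Shorten.
The convergence of finite-averaging of AIMD for distributed heterogeneous resource allocations.
arXiv:2001.08083, 2020.

\bibitem{Baccelli2005}
F.~Baccelli and D.~Hong.
Interaction of TCP flows as billiards.
{\em IEEE/ACM Trans. Networking}, 13(4):841--853, 2005.

\bibitem{Barnsley1988}
M.~F. Barnsley, S.~G. Demko, J.~H. Elton, and J.~S. Geronimo.
Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities.
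{\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 24(3):367--394, 1988.

\bibitem{Brudnyi1973}
Yu.~A. Brudnyi and M.~I. Ganzburg.
On an extremal problem for polynomials in $n$ variables.
{\em Math. USSR Izvestiya}, 7:345--356, 1973.

\bibitem{Corless2016}
M.~Corless, C.~King, R.~Shorten, and F.~Wirth.
{\em AIMD Dynamics and Distributed Resource Allocation}.
SIAM, Philadelphia, 2016.

\bibitem{Ferraro2022}
P.~Ferraro, J.~Y. Yu, R.~Ghosh, S.~E. Alam, J.~Marecek, F.~Wirth, and R.~Shorten.
On unique ergodicity of coupled AIMD flows.
arXiv:2209.13273, 2022.

\bibitem{Graham2009}
C.~Graham and P.~Robert.
Interacting multi-class transmissions in large stochastic networks.
{\em Ann. Appl. Probab.}, 19(6):2334--2361, 2009.

\bibitem{Hairer2011}
M.~Hairer, J.~C. Mattingly, and M.~Scheutzow.
Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations.
{\em Probab. Theory Related Fields}, 149:223--259, 2011.

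\bibitem{Hochman2014}
M.~Hochman.
On self-similar sets with overlaps and inverse theorems for entropy.
{\em Ann. of Math.}, 180(2):773--822, 2014.

\bibitem{Jeronimo2010}
G.~Jeronimo and D.~Perrucci.
On the minimum of a positive polynomial over the standard simplex.
{\em J. Symbolic Comput.}, 45(4):434--442, 2010. arXiv:0906.4377.

\bibitem{Kang2009}
W.~N. Kang, F.~P. Kelly, N.~H. Lee, and R.~J. Williams.
State space collapse and diffusion approximation for a network operating under a fair bandwidth sharing policy.
{\em Ann. Appl. Probab.}, 19(5):1719--1780, 2009.

\bibitem{Kellett2007}
C.~M. Kellett, R.~H. Middleton, and R.~N. Shorten.
On AIMD congestion control in multiple bottleneck networks.
{\em IEEE Communications Letters}, 11(7):631--633, 2007.

\bibitem{Tits1972}
J.~Tits.
Free subgroups in linear groups.
{\em J. Algebra}, 20:250--270, 1972.

\bibitem{Wirth2006}
F.~Wirth, R.~Stanojevi\'c, R.~Shorten, and D.~Leith.
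Stochastic equilibria of AIMD communication networks.
{\em SIAM J. Matrix Anal. Appl.}, 28(3):703--723, 2006.

\bibitem{Wirth2019}
F.~Wirth, S.~St\"udli, J.~Y. Yu, M.~Corless, and R.~Shorten.
Nonhomogeneous place-dependent Markov chains, unsynchronised AIMD, and optimisation.
{\em J. ACM}, 66(4):24:1--24:37, 2019.

\end{thebibliography}
\end{document}
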